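# A Short Convergence Proof for a Single-Loop Stochastic Algorithm for Minimax Optimization with Nonlinear Coupled Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

SPACO is a single-loop stochastic gradient method for nonconvex-concave minimax problems with nonlinear coupled constraints. Its convergence was established through a merit function with four time-varying weights. In this paper, we give a short, self-contained proof that needs no merit function. The momentum error is bounded on its own. Averaging the two remaining errors over the iterations $K\le k<2K$ then leaves two linear inequalities in two unknowns. Solving them gives the known rates, with better exponents and under weaker conditions on the parameters. Almost sure subsequential convergence to a KKT point follows by Fatou's lemma, under a constraint qualification.

## 1. Introduction

The subject of this paper is stochastic minimax optimization with coupled constraints (MCC):

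$$\min_{x\in X}\max_{y\in Y}\{f(x,y)\mid c(x,y)\le 0\},\qquad f(x,y)=\mathbb E_{\xi\sim D}[F(x,y;\xi)].\tag{1}$$

The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact and convex. In the variable $y$, the objective is concave and the constraints $c=(c_1,\dots,c_q)$ are convex.

Anonymous (2026) introduced the algorithm SPACO for (1). It penalizes the constraints, regularizes the inner problem, and alternates one ascent step with one momentum descent step. The main result of that paper, Theorem 3.5, gives rates for a stationarity residual and for the error in tracking the inner maximizer. Its companion, Theorem 3.6, gives a subsequence that converges to a KKT point almost surely.

The original proof feeds nine lemmas into a merit function with four terms, each weighted by its own power of $k$. The increment of this function splits into six groups of terms, whose orders must then be compared. This raises a question:

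**Can the convergence of SPACO be read directly from its updates, with no weights to design?**

We show that it can.

### 1.1. Contribution

**A Proof without a Merit Function.** Three observations shorten the argument.

1. *The momentum error decouples.* The penalty cancels from its recursion, and crude bounds on the step lengths already give it mean square $O(k^{-s})$. This disposes of two of the four merit terms.
2. *Descent needs no smoothness of the value function.* Comparing consecutive values at the new inner maximizer produces the tracking error directly.
3. *A window needs no weights.* For $K\le k<2K$, each parameter varies by a bounded factor, and compactness bounds the telescoping sums. What remains is the $2\times2$ system (14).

**The Full Result under Weaker Hypotheses.** The algorithm and the assumptions on the problem and the oracle are unchanged. In terms of the exponents $t,s>0$ of the schedules (2) and (5), the results compare as follows.

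| | Anonymous (2026) | This paper |
|---|---|---|
| Exponents | $s>3t,\ 8t+s<1$ | $s>2t,\ 6t+s<1$ |
| Leading constants | $\beta_0/\sigma_0$ small | arbitrary |
| Squared residual | $K^{-(1-8t-s)}+K^{-(s-3t)}$ | $K^{-(1-6t-s)}+K^{-(s-2t)}$ |
| Squared tracking error | $K^{-(1-5t-s)}+K^{-s}$ | $K^{-(1-2t-s)}+K^{-s}$ |
| Extra condition for a KKT limit | $2s+5t>1$ | none |

**A Necessary Sign Correction.** The constraint qualification printed in Anonymous (2026) has a sign error, and Section 4 shows that the KKT conclusion is false with that sign. We use the corrected condition, which already appears in Cao et al. (2026). The rates do not involve this condition.

### 1.2. Related Work

Tsaknakis et al. (2023) studied MCC with linear constraints through duality. For deterministic problems with nonlinear constraints, Lu & Mei (2025) and Zhang et al. (2026) analyzed augmented Lagrangian methods. Those results concern other algorithms.

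The closest works are Anonymous (2026) and the longer treatment of SPACO by Cao et al. (2026), which adds feasibility bounds and enhanced KKT conditions. We know of no other analysis of SPACO. Our comparison of proofs and exponents is with the former. We have seen the latter only up to the opening of its Section 4.3, which announces the same four families of lemmas: smoothness, tracking, descent and variance.

The individual tools below are known. The momentum recursion is due to Cutkosky & Orabona (2019), and we solve it by the induction of Chung (1954). Lu et al. (2024) also keep a deterministic penalty out of the momentum error. The tracking estimate follows the pattern of Lin et al. (2020), and comparison at the new maximizer is one half of the proof of Danskin's theorem (Danskin, 1967). Hong et al. (2023) analyze a two-timescale method by solving coupled inequalities. Averaging over the last part of a run is familiar from Rakhlin et al. (2012). Our contribution is to arrange these tools so that the merit function becomes unnecessary.

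## 2. Penalty-based Smooth Approximation

This section records the facts about the approximation that we need. They are proved in Appendix A. The following assumption is in force throughout.

**Assumption 2.1.** The sets $X,Y$ are nonempty, compact and convex. The functions $f,c_1,\dots,c_q$ have Lipschitz gradients on $X\times Y$. For each $x\in X$, the function $f(x,\cdot)$ is concave, every $c_i(x,\cdot)$ is convex, and some $y\in Y$ satisfies $c(x,y)\le0$.

We write $\mathcal P$ for Euclidean projection and $\mathcal N$ for the normal cone. The letter $C$ denotes a deterministic constant that may change between occurrences. It does not depend on the iteration index or on points of $X\times Y$. The notation $A\lesssim B$ means $A\le CB$.

### 2.1. Smooth Approximation Construction

Fix $\rho_0,\sigma_0>0$ and $t\in(0,1)$. For $k\ge1$, let

$$\rho_k=\rho_0k^{t},\qquad \sigma_k=\sigma_0k^{-t}.\tag{2}$$

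With $p(x,y)=\frac12\|[c(x,y)]_+\|^2$, define

$$\psi_k(x,y)=f(x,y)-\rho_kp(x,y)-\frac{\sigma_k}{2}\|y\|^2,\qquad \varphi_k(x)=\max_{y\in Y}\psi_k(x,y).$$

Since $p(x,\cdot)$ is convex, $\psi_k(x,\cdot)$ is $\sigma_k$-strongly concave. Denote its maximizer over $Y$ by $y_k^*(x)$.

**Lemma 2.2.** *The following hold on $X\times Y$.*

*(a) The gradient $\nabla\psi_k$ is $L_k$-Lipschitz with $L_k\lesssim k^t$. Moreover,*
$$\|\nabla\psi_k\|\lesssim k^t,\qquad \|\nabla\psi_{k+1}-\nabla\psi_k\|\lesssim k^{t-1},\qquad \psi_{k+1}\le\psi_k+C/k.$$

*(b) $|\varphi_k(x)|\lesssim1$ and $p(x,y_k^*(x))\lesssim 1/\rho_k$.*

*(c) For $j\in\{k,k+1\}$,*
$$\|y_j^*(x')-y_k^*(x)\|\lesssim k^{2t}\big(\|x'-x\|+(j-k)/k\big).$$

*(d) $\varphi_k$ is differentiable, with $\nabla\varphi_k(x)=\nabla_x\psi_k(x,y_k^*(x))$.*

### 2.2. Convergence of Approximation

This subsection is needed only for Theorem 3.6. Let $\mathcal L(x,y,\lambda)=f(x,y)-\lambda^\top c(x,y)$.

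**Definition 2.3.** A point $w=(x,y)\in X\times Y$ is a *KKT point* of (1) if some $\lambda\in\mathbb R^q_+$ satisfies

$$\big(-\nabla_x\mathcal L(w,\lambda),\,\nabla_y\mathcal L(w,\lambda)\big)\in\mathcal N_{X\times Y}(w),\qquad c(w)\le0,\qquad\lambda^\top c(w)=0.$$

**Definition 2.4** (Cao et al., 2026, Definition 2.9). Put $H=(\nabla_xp,-\nabla_yp)$. The *generalized uniform Polyak–Łojasiewicz constraint qualification* (GPŁCQ) holds at $\bar w$ if there are $\gamma,\tau>0$ such that, for all $w\in X\times Y$ near $\bar w$,

$$\sqrt{p(w)}\le\frac\gamma\tau\,\big\|w-\mathcal P_{X\times Y}\big(w+\tau H(w)\big)\big\|.\tag{3}$$

The next statement is contained in Theorem 3.17 of Cao et al. (2026). We include a short proof.

**Theorem 2.5.** *Along a subsequence of indices, suppose that $r_k\in\nabla\varphi_k(\hat x_k)+\mathcal N_X(\hat x_k)$, that $r_k\to0$, and that $\hat w_k:=(\hat x_k,y_k^*(\hat x_k))\to\bar w$. If GPŁCQ holds at $\bar w$, then $\bar w$ is a KKT point.*

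## 3. Single-Loop Stochastic Gradient Algorithm

### 3.1. Algorithm Description

Let $\Psi_k(x,y;\xi)$ be $\psi_k(x,y)$ with $f(x,y)$ replaced by $F(x,y;\xi)$. Starting from $(x^1,y^1)\in X\times Y$, SPACO iterates

$$\begin{aligned}
y^{k+1}&=\mathcal P_Y\big(y^k+\beta_k\nabla_y\Psi_k(x^k,y^k;\xi_k^y)\big),\\
d^k&=\nabla_x\Psi_k(x^k,y^{k+1};\xi_k^x)+(1-\eta_k)\big(d^{k-1}-\nabla_x\Psi_{k-1}(x^{k-1},y^k;\xi_k^x)\big),\\
x^{k+1}&=\mathcal P_X(x^k-\alpha_kd^k).
\end{aligned}\tag{4}$$

The second term of $d^k$ is omitted at the first iteration. We take arbitrary $\alpha_0,\beta_0,\eta_0>0$ and set

$$\alpha_k=\alpha_0k^{-6t-s},\quad\beta_k=\beta_0k^{-t-s},\quad\eta_k=\eta_0k^{-s},\qquad\text{where } s>2t,\quad 6t+s<1.\tag{5}$$

We count from $k=1$ so that these powers are defined. Stationarity is measured by the residual

$$\mathcal G_k(x)=\frac1{\alpha_k}\big(x-\mathcal P_X(x-\alpha_k\nabla\varphi_k(x))\big).$$

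### 3.2. Convergence Analysis

All results of this subsection assume (2), (5) and the two oracle conditions below. Their proofs are in Appendix B.

**Assumption 3.1.** Each sample in the list $\xi_1^y,\xi_1^x,\xi_2^y,\dots$ has law $D$ and is independent of the earlier ones. At every point of $X\times Y$, the estimators $\nabla_xF$ and $\nabla_yF$ are unbiased for $\nabla_xf$ and $\nabla_yf$, and each has mean squared error at most $\delta^2$.

**Assumption 3.2.** One sample may be queried at two points, and for all $w,w'\in X\times Y$,
$$\mathbb E_\xi\|\nabla_xF(w;\xi)-\nabla_xF(w';\xi)\|^2\le L_F^2\|w-w'\|^2.$$

Write $z_k=y_k^*(x^k)$. We follow the momentum error, the tracking error and the normalized step:

$$e_k=d^k-\nabla_x\psi_k(x^k,y^{k+1}),\qquad u_k=\mathbb E\|y^k-z_k\|^2,\qquad v_k=\frac{x^k-x^{k+1}}{\alpha_k}.$$

The first can be bounded without any knowledge of the other two.

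**Lemma 3.3.** $\mathbb E\|e_k\|^2\lesssim k^{-s}$.

The other two control each other, up to telescoping terms.

**Proposition 3.4.** *Put $\theta_k=\beta_k\sigma_k$ and $\Phi_k=\mathbb E\varphi_k(x^k)$. For all large $k$,*

$$\tfrac12\theta_ku_k\le u_k-u_{k+1}+C\big(\beta_k^2+\alpha_k\mathbb E\|v_k\|^2+1/k\big),\tag{6}$$

$$\tfrac12\alpha_k\mathbb E\|v_k\|^2\le\Phi_k-\Phi_{k+1}+C\big(\alpha_kk^{-s}+\alpha_kk^{2t}u_{k+1}+1/k\big).\tag{7}$$

Averaging these inequalities gives the main theorem.

**Theorem 3.5.** *As $K\to\infty$,*

$$\frac1K\sum_{k=K}^{2K-1}\mathbb E\|\mathcal G_k(x^k)\|^2=O\Big(\frac1{K^{1-6t-s}}+\frac1{K^{s-2t}}\Big),$$

$$\frac1K\sum_{k=K}^{2K-1}\mathbb E\|y^k-y_k^*(x^k)\|^2=O\Big(\frac1{K^{1-2t-s}}+\frac1{K^{s}}\Big).$$

*The same bounds hold for $\min_{k\le K}\mathbb E\|\mathcal G_k(x^k)\|^2$ and $\min_{k\le K}\mathbb E\|y^k-y_k^*(x^k)\|^2$, respectively.*

The conditions $s>3t$ and $8t+s<1$ imply those in (5), and each exponent above is at least the original one. Theorem 3.5 therefore contains Theorem 3.5 of Anonymous (2026).

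**Theorem 3.6.** *Almost surely, there is a subsequence along which $\mathcal G_k(x^k)\to0$ and $(x^k,y^k)$ converges, and whose limit is a KKT point of (1) if GPŁCQ holds there.*

## 4. An Example: The Sign in the Constraint Qualification

Definition 2.8 of Anonymous (2026) has $w-\tau H(w)$ where (3) has $w+\tau H(w)$. The difference matters on the boundary of $X\times Y$. Consider

$$X=[-1,1],\qquad Y=\{y\in\mathbb R^2:\|y\|\le1\},\qquad F=f=y_2,\qquad c=1-y_1.\tag{8}$$

This problem satisfies Assumptions 2.1, 3.1 and 3.2.

**Lemma 4.1.** *On (8), SPACO converges to $\bar w=(x^1,(1,0))$. Condition (3) with the minus sign holds at $\bar w$, but $\bar w$ is not a KKT point.*

Thus Theorem 3.6 cannot be proved with the sign as originally printed. The verification is in Appendix C.

## A. Proof for Section 2

### A.1. Proof for Lemma 2.2

(a) The gradient $\nabla p=\sum_i[c_i]_+\nabla c_i$ is a sum of products of bounded Lipschitz functions, so it is bounded and Lipschitz. The claims follow from $p\ge0$ and

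$$\nabla\psi_k=\nabla f-\rho_k\nabla p-\sigma_k(0,y),\qquad 0\le\rho_{k+1}-\rho_k\lesssim k^{t-1},\qquad0\le\sigma_k-\sigma_{k+1}\lesssim 1/k.$$

(b) A feasible $y$ gives the first inequality in
$$-C\le\varphi_k(x)\le\max_{X\times Y} f-\rho_kp(x,y_k^*(x)).$$
Both claims follow.

(c) Let $z=y_k^*(x)$ and $z'=y_j^*(x')$. By optimality,
$$\langle\nabla_y\psi_k(x,z),z'-z\rangle\le0\le\langle\nabla_y\psi_j(x',z'),z'-z\rangle.$$
Together with strong concavity, this gives

$$\begin{aligned}\sigma_k\|z'-z\|^2&\le\langle\nabla_y\psi_k(x,z)-\nabla_y\psi_k(x,z'),z'-z\rangle\\&\le\langle\nabla_y\psi_j(x',z')-\nabla_y\psi_k(x,z'),z'-z\rangle.\end{aligned}$$

By (a), the last gradient difference has norm $\lesssim k^t(\|x'-x\|+(j-k)/k)$. Apply Cauchy–Schwarz and divide by $\sigma_k$.

(d) In the same notation, with $j=k$,

$$\psi_k(x',z)-\psi_k(x,z)\le\varphi_k(x')-\varphi_k(x)\le\psi_k(x',z')-\psi_k(x,z').$$

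For fixed $k$, parts (a) and (c) show that both outer expressions equal $\langle\nabla_x\psi_k(x,z),x'-x\rangle+O(\|x'-x\|^2)$. ∎

### A.2. Proof for Theorem 2.5

The hypothesis and the optimality of $y_k^*(\hat x_k)$ say that

$$n_k:=\big(r_k-\nabla_x\psi_k(\hat w_k),\ \nabla_y\psi_k(\hat w_k)\big)\in\mathcal N_{X\times Y}(\hat w_k).$$

Hence $\hat w_k=\mathcal P_{X\times Y}(\hat w_k+\tau n_k/\rho_k)$. Also $n_k=\rho_kH(\hat w_k)+O(1)$. Since projection is nonexpansive, (3) gives, for large $k$,

$$\sqrt{p(\hat w_k)}\le\gamma\,\|n_k/\rho_k-H(\hat w_k)\|=O(1/\rho_k).$$

Thus $c(\bar w)\le0$, and $\lambda_k:=\rho_k[c(\hat w_k)]_+$ is bounded. Pass to a subsequence with $\lambda_k\to\bar\lambda\ge0$. Because $\rho_k\nabla p(\hat w_k)=\sum_i\lambda_{k,i}\nabla c_i(\hat w_k)$, we have

$$n_k\to\big(-\nabla_x\mathcal L(\bar w,\bar\lambda),\ \nabla_y\mathcal L(\bar w,\bar\lambda)\big).$$

This limit lies in $\mathcal N_{X\times Y}(\bar w)$, since the normal cone map has a closed graph. Finally, if $c_i(\bar w)<0$, then $\lambda_{k,i}=0$ for large $k$, so $\bar\lambda_i=0$. ∎

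## B. Proof for Section 3.2

### B.1. Proof for Lemma 3.3

Put $m_k=\mathbb E\|e_k\|^2$, $w_k=(x^k,y^{k+1})$ and $N_k(w)=\nabla_xF(w;\xi_k^x)-\nabla_xf(w)$. For every $j$ we have $\nabla_x\Psi_j(\cdot\,;\xi_k^x)=\nabla_x\psi_j+N_k$. The update of $d^k$ therefore reads

$$e_k=(1-\eta_k)e_{k-1}+\eta_kN_k(w_{k-1})+\big(N_k(w_k)-N_k(w_{k-1})\big).$$

The samples drawn before $\xi_k^x$ determine $e_{k-1}$, $w_{k-1}$ and $w_k$. Given these samples, the last two terms have mean zero. Centering does not increase a second moment, so Assumptions 3.1 and 3.2 give

$$m_k\le(1-\eta_k)^2m_{k-1}+2\eta_k^2\delta^2+2L_F^2\,\mathbb E\|w_k-w_{k-1}\|^2.\tag{9}$$

In particular, every $m_k$ is finite. A projected step is no longer than the unprojected one, and $\|\nabla\psi_k\|\lesssim k^t$. Hence

$$\mathbb E\|w_k-w_{k-1}\|^2\lesssim\alpha_{k-1}^2(k^{2t}+m_{k-1})+\beta_k^2k^{2t}\lesssim\eta_k^2(1+m_{k-1}).$$

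Since $\eta_k\to0$, inequality (9) becomes $m_k\le(1-\eta_k)m_{k-1}+C_1\eta_k^2$ for a constant $C_1$ and all large $k$.

As $s<1$, we have $\eta_{k-1}-\eta_k=o(\eta_k^2)$, so $0\le(1-\eta_k)\eta_{k-1}\le\eta_k-\eta_k^2/2$ for large $k$. For these $k$ and any $A\ge2C_1$, the bound $m_{k-1}\le A\eta_{k-1}$ implies $m_k\le A\eta_k$. Choose $A$ large enough to cover the finitely many earlier indices. ∎

### B.2. Proof for Proposition 3.4

**Step 1: The ascent step.** By optimality, $z_k=\mathcal P_Y(z_k+\beta_k\nabla_y\psi_k(x^k,z_k))$. Compare this with the update of $y^k$. Projection is nonexpansive and the noise is conditionally centered, so

$$\mathbb E\|y^{k+1}-z_k\|^2\le\mathbb E\big\|y^k-z_k+\beta_k\big(\nabla_y\psi_k(x^k,y^k)-\nabla_y\psi_k(x^k,z_k)\big)\big\|^2+\beta_k^2\delta^2.$$

Expand the square. Strong concavity and the Lipschitz bound show that the first term on the right is at most $(1-2\theta_k+\beta_k^2L_k^2)u_k$. Since $\beta_k^2L_k^2/\theta_k\lesssim k^{2t-s}\to0$, for large $k$ we get

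$$\mathbb E\|y^{k+1}-z_k\|^2\le(1-\theta_k)u_k+\beta_k^2\delta^2.\tag{10}$$

Young's inequality $\|a+b\|^2\le(1+\theta_k/2)\|a\|^2+(1+2/\theta_k)\|b\|^2$ then gives

$$u_{k+1}\le(1-\theta_k/2)u_k+C\beta_k^2+C\theta_k^{-1}\mathbb E\|z_{k+1}-z_k\|^2.\tag{11}$$

The schedules satisfy $k^{4t}/\theta_k\lesssim1/\alpha_k\lesssim k$. By Lemma 2.2(c),

$$\theta_k^{-1}\|z_{k+1}-z_k\|^2\lesssim\frac{k^{4t}}{\theta_k}\big(\alpha_k^2\|v_k\|^2+k^{-2}\big)\lesssim\alpha_k\|v_k\|^2+1/k.$$

Inserting this in (11) proves (6).

**Step 2: The descent step.** We argue pathwise and compare both values at the new maximizer $z_{k+1}$. Let $g_k=\nabla_x\psi_k(x^k,z_{k+1})$. By the definition of $\varphi_k$ and Lemma 2.2(a),

$$\begin{aligned}
\varphi_{k+1}(x^{k+1})-\varphi_k(x^k)&\le\psi_k(x^{k+1},z_{k+1})-\psi_k(x^k,z_{k+1})+C/k\\
&\le-\alpha_k\langle g_k,v_k\rangle+\tfrac12L_k\alpha_k^2\|v_k\|^2+C/k.
\end{aligned}\tag{12}$$

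The variational inequality for the projection $x^{k+1}$, tested at $x^k$, gives $\langle d^k,v_k\rangle\ge\|v_k\|^2$. Hence

$$-\langle g_k,v_k\rangle\le-\|v_k\|^2+\langle d^k-g_k,v_k\rangle\le-\tfrac34\|v_k\|^2+\|d^k-g_k\|^2.\tag{13}$$

Moreover, $\|d^k-g_k\|\le\|e_k\|+L_k\|y^{k+1}-z_{k+1}\|$, so Lemma 3.3 gives
$$\mathbb E\|d^k-g_k\|^2\lesssim k^{-s}+k^{2t}u_{k+1}.$$
For large $k$ we have $L_k\alpha_k\le\frac12$. Inserting (13) in (12) and taking expectations proves (7). ∎

### B.3. Proof for Theorem 3.5

Let $U$ and $S$ be the averages of $u_k$ and $\mathbb E\|v_k\|^2$ over $K\le k<2K$. Both are finite by compactness.

Average (6) and (7) over this window. Each power of $k$ is within a constant factor of the same power of $K$. The sequences $u_k$ and $\Phi_k$ are bounded, by compactness and Lemma 2.2(b). So the telescoping terms contribute $O(1/K)$, and the average of $u_{k+1}$ is $U+O(1/K)$. Dividing by $\theta_K$ and $\alpha_K$, respectively, we obtain

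$$\boxed{\begin{aligned}U&\lesssim K^{2t+s-1}+K^{-s}+K^{-4t}S,\\ S&\lesssim K^{6t+s-1}+K^{-s}+K^{2t}U.\end{aligned}}\tag{14}$$

Substituting the first line into the second gives $S\lesssim K^{6t+s-1}+K^{2t-s}+K^{-2t}S$. For large $K$, the last term can be absorbed on the left. Using the first line once more,

$$S\lesssim K^{6t+s-1}+K^{2t-s},\qquad U\lesssim K^{2t+s-1}+K^{-s}.$$

The bound on $U$ is the tracking estimate. For the residual, nonexpansiveness and Lemma 2.2(d) give

$$\|\mathcal G_k(x^k)-v_k\|\le\|d^k-\nabla\varphi_k(x^k)\|\le\|e_k\|+L_k\|y^{k+1}-z_k\|.$$

By Lemma 3.3 and (10),

$$\frac1K\sum_{k=K}^{2K-1}\mathbb E\|\mathcal G_k(x^k)\|^2\lesssim S+K^{-s}+K^{2t}U\lesssim K^{6t+s-1}+K^{2t-s}.$$

Finally, a minimum over $k\le K$ is at most the average over the window starting at $\lfloor K/2\rfloor$. ∎

### B.4. Proof for Theorem 3.6

Let $R_k=\|\mathcal G_k(x^k)\|^2+\|y^k-z_k\|^2$. Fatou's lemma and Theorem 3.5 give

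$$\mathbb E\big[\liminf_k R_k\big]\le\liminf_k\mathbb ER_k=0.$$

So almost surely $R_k\to0$ along a subsequence. By compactness, we may refine it so that $(x^k,y^k)\to\bar w$. Then also $(x^k,z_k)\to\bar w$.

Along this subsequence, set

$$\hat x_k=x^k-\alpha_k\mathcal G_k(x^k),\qquad r_k=\mathcal G_k(x^k)+\nabla\varphi_k(\hat x_k)-\nabla\varphi_k(x^k).$$

Since $\hat x_k$ is the projection of $x^k-\alpha_k\nabla\varphi_k(x^k)$, we have $r_k\in\nabla\varphi_k(\hat x_k)+\mathcal N_X(\hat x_k)$. Lemma 2.2(a), (c) and (d) give

$$\|y_k^*(\hat x_k)-z_k\|\lesssim k^{2t}\alpha_k\|\mathcal G_k(x^k)\|\to0,\qquad\|r_k\|\lesssim(1+k^{3t}\alpha_k)\|\mathcal G_k(x^k)\|\to0.$$

Thus $(\hat x_k,y_k^*(\hat x_k))\to\bar w$, and Theorem 2.5 applies whenever GPŁCQ holds at $\bar w$. ∎

## C. Proof for Section 4

*Proof for Lemma 4.1.* The iterates are deterministic. Nothing in (8) depends on $x$, so $x^k=x^1$ and $v_k=0$. Inequality (6) becomes $u_{k+1}\le(1-\theta_k/2)u_k+o(\theta_k)$. For each $\varepsilon>0$, this gives
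$$[u_{k+1}-\varepsilon]_+\le(1-\theta_k/2)[u_k-\varepsilon]_+$$
for large $k$. Since $\sum_k\theta_k=\infty$, we conclude that $u_k\to0$. By Lemma 2.2(b), $z_k$ tends to the only feasible point $(1,0)$ of $Y$. Hence $(x^k,y^k)\to\bar w$.

On $X\times Y$ we have $p=\frac12(1-y_1)^2$ and $H=(0,(1-y_1,0))$. If $y_1\ge\frac12$, then $w-H(w)=(x,(2y_1-1,y_2))$ lies in $X\times Y$. Therefore

$$\|w-\mathcal P_{X\times Y}(w-H(w))\|=1-y_1\ge\sqrt{p(w)},$$

which is the minus-sign condition with $\gamma=\tau=1$.

A KKT multiplier at $\bar w$ would have to satisfy $\nabla_y\mathcal L=(\lambda,1)\in\mathcal N_Y((1,0))=\mathbb R_+\times\{0\}$, which is impossible. ∎
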